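# The Price of a Generator: Sharp Size–Error Trade-offs for Least Squares in Binary Compressive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider recovering an $n$ dimensional signal from $m$ noisy binary measurements by least squares over the range of a ReLU generator. The signal lies in a known set of Minkowski dimension $k$, and the generator may be designed for that set. Jiao, Li, Liu, Lu and Yang showed that a large enough generator approximates any such set. We determine how large it has to be for the decoder to work.

For generators with $W\gtrsim n^2$ weights, depth $D$ and latent dimension $d$, the best worst-case error for $m\le n$ is of order
$$\sqrt{\frac{k\log(e+m/k)}{m}}+\Big(\frac nQ\Big)^{1/k}$$
whenever this is below one. Here $Q=WD\log W$ if $dD\log W\ll n$, $Q=WdD\log W$ if $n\ll dD\le W^{0.9}$, and $Q=W^2$ if $dD\ge W$. Thus additional latent variables are useless below a threshold set by the ambient dimension, and they multiply the depth above it. The lower bounds allow arbitrary real weights and assume no Lipschitz bound.

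## 1 Introduction

In 1-bit compressed sensing (1-bit CS), each linear measurement of a signal is reduced to its sign [7]. Recovery from few measurements requires a prior, and a common choice is the range of a neural network [6]. Jiao, Li, Liu, Lu and Yang [9] proved that plain least squares over such a range tolerates noise and sign flips. To justify the prior, they also gave a ReLU construction that approximates a signal set of Minkowski dimension $k$ to accuracy $\tau$. It has about $n^2\tau^{-k}$ weights.

We ask how far this size can be reduced. Approximation alone does not give a meaningful answer. A space-filling network with $\mathcal O(n\log(n/\tau))$ weights passes within $\tau$ of every point of the unit ball, but it tells the decoder nothing about the signals. We therefore judge a generator by the error of the decoder that uses it.

### 1.1 Related work

Least squares with a generative prior was analyzed in [6] for linear measurements and, following [17], in [14, 9, 8] for nonlinear ones. The lower bounds of [13, 10] exhibit a generator whose range requires many measurements. For noisy 1-bit measurements, [16] bounds the sample complexity from both sides by covering numbers of a prior distribution. These results take the prior as given. In our problem the signal set is given and the best small generator is chosen. Information theory alone does not limit this choice, because one real weight can encode the whole set.

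The size of generators has mostly been studied for approximating distributions. Space-filling networks, and lower bounds by counting affine pieces, appear in [1]. Yang, Li and Wang [23] interpolate $s$ points of $\mathbb R^n$ with $\mathcal O(ns)$ weights, which gives size $n\tau^{-k}$ in our setting. Metric entropy bounds for generators with quantized weights are proved in [18].

Bit extraction [3, 2] stores many bits in one weight. It leads to near-optimal memorization with a given input [19, 22], and suggests a size of $\sqrt{n\tau^{-k}}$, up to logarithms, for very deep generators. The matching lower bounds in those papers count the behaviors of a network on fixed inputs. They do not apply to least squares, whose input $\hat z$ is optimized and so depends on all the weights. This difference is real: we show that a generator of constant depth can make $W^2$ bits available to the decoder, whereas its VC dimension is $\mathcal O(W\log W)$ [2].

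Our constructions use the bit extraction of [2], Yarotsky's coding of a sequence by its increments [24], and Kashin's representation [12, 15]. Our counting argument combines the layerwise count of [3, 2] with Warren's method of locating a cell by a few perturbed equations [21]; see also [11] and [4, Chapter 13].

### 1.2 Notation and Setup

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B^d$ for the closed unit ball of $\mathbb R^d$, $\mathcal S^{n-1}$ for the unit sphere of $\mathbb R^n$, and $t_+=\max\{t,0\}$. As in [9], the measurements are
$$y=\eta\odot\mathrm{sign}(Ax^*+\epsilon).\tag{1}$$
The $m$ rows $a_i$ of $A$ are i.i.d. $\mathcal N(0,\Sigma)$, and $\epsilon\sim\mathcal N(0,\sigma^2I_m)$. The signs $\eta_i$ are i.i.d. with $\mathbb P[\eta_i=1]=q$, and $A,\epsilon,\eta$ are independent. We assume $\sigma>0$, $q>1/2$, $I\preceq\Sigma\preceq\kappa I$ and $\|x^*\|=1$. Gaussian conditioning gives
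$$\mathbb E[y_ia_i]=c\,\Sigma x^*,\qquad c=(2q-1)\sqrt{\frac{2}{\pi(\sigma^2+x^{*T}\Sigma x^*)}}.$$
The decoder estimates $cx^*$. We have $c_*\le c\le1$ for some $c_*=c_*(\sigma,q,\kappa)>0$.

For $k\ge2$, let $\mathcal K_k$ be the family of sets $K\subset\mathcal S^{n-1}$ that contain a $\delta$-net of at most $(3/\delta)^k$ points for every $\delta\in(0,1]$. This is the quantitative form of Minkowski dimension used in the construction of [9].

A *network* is a directed acyclic graph of inputs and units, as in [2]. Each unit forms an affine function of its predecessors, called its pre-activation. Hidden units then apply $t\mapsto t_+$. Output units have no successors and no activation. Inputs have layer $0$, and the layer of a unit is one more than the largest layer of its predecessors. The *size* is the number of weights and biases, and the *depth* is the largest layer.

Let $\mathcal G(W,D,d)$ be the set of networks $G:\mathbb R^d\to\mathbb R^n$ of size at most $W$ and depth at most $D$. The graph and the real weights are arbitrary. The *range* of $G$ is $G(\mathcal B^d)$; another latent radius can be absorbed into the weights.

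Constants $C$, and those hidden in $\lesssim$, $\asymp$ and $\mathcal O$, depend at most on $\sigma,q,\kappa$. They are absolute in statements that do not involve the distribution (1). We fix a large absolute integer $C_0$ and assume throughout that
$$n\ge C_0,\qquad D\ge C_0,\qquad W\ge C_0n^2 .$$
Finally, put
$$r_m=\sqrt{\frac{k\log(e+m/k)}m},\qquad \phi(t)=\min\{W,\,t\log W\},\qquad\psi(t)=t\log(1+W/t).$$
Both $\phi$ and $\psi$ are nondecreasing. Both are of order $t\log W$ for $1\le t\le W^{0.9}$, and of order $W$ for $t\ge W$.

### 1.3 Contributions

1. We prove a lower bound on the error of least squares for every ReLU generator of a given size, depth and latent dimension. In particular, a small error $\tau$ requires either $m\gtrsim n/\tau^2$, which is the cost of using no prior, or $W\ge\sqrt n\,(C\tau)^{-k/2}$.
2. We construct generators that attain the lower bound up to a constant independent of $n,m,k,W,D,d$, in the regimes listed in the abstract. They do not depend on $\sigma$, $q$ or $\Sigma$.
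3. We find a threshold for the latent dimension. When $dD\log W\ll n$, one latent variable is as good as $d$ of them. When $dD\gg n$, the product $dD$ takes the place of the depth.

Section 2 states the rates, proves the lower bound and then gives the construction. Section 3 concludes.

## 2 Analysis of the Least Square Decoder

The decoder of [9] is
$$\hat x=G(\hat z),\qquad \hat z\in\arg\min_{z\in\mathcal B^d}\|y-AG(z)\|^2.\tag{2}$$
As there, a guarantee should hold for every minimizer. We therefore define
$$\mathrm{err}(G,x^*)=\min\Big\{1,\ \max_{\hat x}\|\hat x-cx^*\|\Big\},\qquad 
\mathcal E=\sup_{K\in\mathcal K_k}\ \inf_{G\in\mathcal G(W,D,d)}\ \sup_{x^*\in K}\ \mathbb E\,\mathrm{err}(G,x^*).$$
The generator may depend on $K$, on $m$ and on the model parameters. It is chosen before $(A,y)$ is drawn.

**Theorem 2.1.**

(i) *If $dD\log W\le n/C_0$, then for every $m$,*
$$\mathcal E\asymp\min\Big\{1,\ r_m+\Big(\frac n{WD\log W}\Big)^{1/k}\Big\}.$$

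(ii) *If $dD\ge C_0n$, $dD\notin(W^{0.9},W)$ and $m\le W^2$, then*
$$\mathcal E\asymp\min\Big\{1,\ \sqrt{\frac nm},\ r_m+\Big(\frac n{W\min\{W,\,dD\log W\}}\Big)^{1/k}\Big\}.$$

(iii) *If $d\le2^k$, $D\notin(W^{0.9},W)$ and $m\le n$, then*
$$\mathcal E\asymp\min\Big\{1,\ r_m+\Big(\frac n{W\min\{W,\,D\log W\}}\Big)^{1/k}\Big\}.$$

Part (iii) includes the choice $d=k$ made in [9]. We begin with the lower bound.

**Theorem 2.2.** (a) *For all $m$, $d$ and $D$,*
$$\mathcal E\gtrsim\min\Big\{1,\ \sqrt{\frac nm},\ r_m+\Big(\frac n{W\phi(dD)}\Big)^{1/k}\Big\}.$$
(b) *If $dD\log W\le n/C_0$, then*
$$\mathcal E\gtrsim\min\Big\{1,\ r_m+\Big(\frac n{WD\log W}\Big)^{1/k}\Big\}.$$

The idea is to run the decoder on many data sets at once. We show that, as the generator varies, the signs of the outputs stay in a short list. If the data carry little information, this list is unlikely to come close to a random collection of signals. The proof needs four lemmas, the first of which collects standard facts.

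**Lemma 2.1.**

(a) [21], [4, Chapter 7]. *Any $t$ real polynomials of degree at most $\delta$ in $v$ variables take at most $(Ct\delta)^v$ sign vectors in $\{-,0,+\}^t$.*

(b) [4, Chapters 5 and 7]. *Their common zero set has at most $(2\delta)^v$ connected components. The components of a semialgebraic set are semialgebraic and path connected.*

(c) [4, Chapters 5 and 11]. *Consider a formula with free variables $\theta\in\mathbb R^v$, consisting of three real quantifiers followed by a Boolean combination of sign conditions on $t$ polynomials of degree at most $\delta$. There are at most $(2t\delta)^C$ nonzero polynomials in $\theta$, of degree at most $(2\delta)^C$, such that the formula has constant truth value on every connected semialgebraic set where none of them vanishes. Here $C$ does not depend on $v$.*

(d) [5, Chapter 3]. *The signs of the minors of a real matrix $M$ determine the set of sign vectors of $Mu$, as $u$ varies.*

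Part (c) consists of three projection steps of cylindrical algebraic decomposition.

We now fix the graph of a generator and write $G_\theta$, with parameter $\theta\in\mathbb R^W$. Deleting unused inputs does not change the range, so we may assume $d\le W$ in the next three lemmas. There are then at most $W^{CW}$ graphs.

The *pattern* $\pi_\theta(z)$ assigns $1$ to each unit with positive pre-activation and $0$ to the others. Output units are included. Let $\Pi(\theta)=\{\pi_\theta(z):z\in\mathbb R^d\}$.

**Lemma 2.2.** *Let $T(t)$ be the number of tuples $(\pi_\theta(z_1),\dots,\pi_\theta(z_t))$ as $\theta,z_1,\dots,z_t$ all vary. Then*
$$\log T(t)\le\min\{tW,\ C(W+td)D\log(tW)\}.$$

*Proof.* There are at most $W$ units, which gives the first bound. Fix the $t$ patterns on the first $j-1$ layers. The pre-activations in layer $j$ are then at most $tW$ polynomials of degree at most $W+1$ in $W+td$ variables. Apply Lemma 2.1(a) and multiply over the layers. ∎

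For any $0$–$1$ labeling $\pi$ of the units, replace the activation at each hidden unit $u$ by multiplication by $\pi_u$. Denote the resulting pre-activations by $f_u^\pi(z;\theta)$ and the output by $G^\pi_\theta(z)$. They are affine in $z$, with coefficients that are polynomials in $\theta$ of degree at most $W$. Define the polyhedron
$$P_\pi(\theta)=\{z:(2\pi_u-1)f^\pi_u(z;\theta)\ge0\text{ for all }u\}.$$
Induction over the layers shows that $G_\theta=G_\theta^\pi$ on $P_\pi(\theta)$. The polyhedra with $\pi\in\Pi(\theta)$ cover $\mathbb R^d$. For a data set $(A,y)$, put
$$R^\pi(z)=\|y-AG_\theta^\pi(z)\|^2,\qquad v_\pi(\theta)=\min\{R^\pi(z):z\in P_\pi(\theta)\cap\mathcal B^d\},$$
with $\min\emptyset=\infty$.

**Lemma 2.3.** *Fix $(A,y)$, $\pi$ and $\pi'$. There are at most $e^{C\phi(d)}$ nonzero polynomials in $\theta$, of degree at most $W^C$, such that the truth value of $v_\pi(\theta)\le v_{\pi'}(\theta)$ is constant on every connected semialgebraic set where none of them vanishes.*

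*Proof.* Let $I$ be a set of at most $d$ units and let $\alpha\in(0,1]$. Consider minimizing the strongly convex quadratic
$$(1-\alpha)R^\pi(z)+\alpha\|z\|^2\tag{3}$$
subject to $f^\pi_u(z;\theta)=0$ for $u\in I$. The Lagrange conditions form a linear system of order at most $2d$. It is nonsingular when the constraints have independent linear parts. By Cramer's rule, the minimizer $z_{\alpha,I}$ is then a rational function of $(\theta,\alpha)$ of degree $\mathcal O(W^2)$.

Call $\alpha$ *admissible* for $(\pi,I)$ if the system is nonsingular and $z_{\alpha,I}\in P_\pi(\theta)\cap\mathcal B^d$. Let $v_{\pi,I}$ be the infimum of $R^\pi(z_{\alpha,I})$ over admissible $\alpha$. We claim that
$$v_\pi=\min_I v_{\pi,I}.\tag{4}$$

Clearly $v_\pi\le v_{\pi,I}$. For the converse, suppose $v_\pi<\infty$ and let $z_\alpha$ minimize (3) over $P_\pi(\theta)$. This point is continuous in $\alpha$. It equals $z_{\alpha,I}$ when $I$ is a maximal set of active constraints with independent linear parts. Moreover $\|z_1\|\le1$, and comparison with a point attaining $v_\pi$ gives
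$$R^\pi(z_\alpha)\le v_\pi+\frac\alpha{1-\alpha}\big(1-\|z_\alpha\|^2\big)\qquad(\alpha<1).$$
If $\|z_1\|=1$, then $z_1$ is the only point of $P_\pi(\theta)\cap\mathcal B^d$. If $\|z_\alpha\|=1$ for some $\alpha<1$, then this $z_\alpha$ attains $v_\pi$. Otherwise $\|z_\alpha\|<1$ for all $\alpha$ by continuity, and we let $\alpha\to0$. This proves (4).

Write $z'_{\alpha',I'}$ for the corresponding points of $\pi'$. The inequality $v_{\pi,I}\le v_{\pi',I'}$ says that for all admissible $\alpha'$ and all $\zeta>0$ there is an admissible $\alpha$ with
$$R^\pi(z_{\alpha,I})\le R^{\pi'}(z'_{\alpha',I'})+\zeta.$$
After clearing squared denominators, this is a formula with three quantifiers and $\mathcal O(W)$ polynomials of degree $\mathcal O(W^2)$. Apply Lemma 2.1(c) to each pair $(I,I')$ and use (4). There are at most $\min\{2^W,(W+1)^d\}^2$ pairs, and $\phi(d)\ge\log W$, so the stated count follows. ∎

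The next lemma is the main step. Say that a list $\mathcal L\subset\{\pm1\}^{s\times n}$ *serves* the data sets $(A^{(i)},y^{(i)})$, $i\le s$, if the following holds. For every $G\in\mathcal G(W,D,d)$ there are $\nu\in\mathcal L$ and solutions $\hat x^{(i)}$ of (2), one for each data set, such that $\nu_{ij}\hat x^{(i)}_j\ge0$ for all $i,j$.

**Lemma 2.4.** *Let $s\le W^2$.*

(a) *Any $s$ data sets are served by a list with $\log|\mathcal L|\le CW\phi(dD)$.*

(b) *There is one list with $\log|\mathcal L|\le C(W+sd)D\log W$ that serves all collections of $s$ data sets.*

*Proof.* The union over graphs adds $CW\log W$ to $\log|\mathcal L|$, so we fix a graph. Part (b) is Lemma 2.2 with $t=s$, because a pattern records the signs of the outputs.

For (a), let $\pi^{(i)}$ be the lexicographically first pattern in $\Pi(\theta)$ that minimizes $v_\pi(\theta)$ for the $i$th data set. Its polyhedron contains a minimizer $\hat z$. Call $(\pi^{(1)},\dots,\pi^{(s)})$ the *outcome* of $\theta$. We will identify each generic outcome using only $2W$ patterns, however large $s$ and $\Pi(\theta)$ are.

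*Step 1: polynomials attached to patterns.* To each ordered pair $(\pi,\pi')$ attach:

- the polynomials of Lemma 2.3 for all $s$ data sets;
- all minors, other than those vanishing identically, of the matrix whose rows are the coefficient vectors of the affine functions $f_u^\pi(\cdot\,;\theta)$ and of the constant function $1$.

Each pair receives at most $e^{C\phi(d)}$ polynomials of degree at most $W^C$. Let $\mathcal P$ be the finite set of all attached polynomials. Call $\theta_0$ *generic* if none of them vanishes there. For generic $\theta_0$, let $\mathcal P(\theta_0)$ consist of the polynomials attached to pairs from $\Pi(\theta_0)$. Let $\Omega(\theta_0)$ be the component containing $\theta_0$ of the set where no member of $\mathcal P(\theta_0)$ vanishes.

*Step 2: the outcome is constant on $\Omega(\theta_0)$.* Let $\theta\in\Omega(\theta_0)$ and $\pi\in\Pi(\theta_0)$. By Lemma 2.1(d), the family $(f_u^\pi)_u$ takes the same sign vectors on $\mathbb R^d$ under $\theta$ as under $\theta_0$. Hence $\Pi(\theta_0)\subset\Pi(\theta)$.

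Conversely, suppose that $\pi'\in\Pi(\theta)$ agrees with some $\pi\in\Pi(\theta_0)$ on the first $j-1$ layers. Then $f_u^{\pi'}=f_u^\pi$ on the first $j$ layers. So there is a $z$ with $\mathbf 1\{f_u^{\pi'}(z;\theta_0)>0\}=\pi'_u$ on those layers. This means that $\pi_{\theta_0}(z)$ agrees with $\pi'$ on the first $j$ layers. By induction, $\pi'\in\Pi(\theta_0)$.

Thus $\Pi(\theta)=\Pi(\theta_0)$. By Lemma 2.3, the values $v_\pi$ of these patterns are ordered in the same way at $\theta$ and at $\theta_0$, for each data set. The outcomes therefore agree.

*Step 3: a short description of each outcome.* Choose one generic representative $\theta_0$ for each outcome that has one. Choose numbers $\delta_g>0$, for $g\in\mathcal P$, such that $\delta_g<g(\theta_0)^2$ at every representative and no $W+1$ of the equations $g^2=\delta_g$ have a common solution. This is possible because the image of a polynomial map $\mathbb R^W\to\mathbb R^{W+1}$ has measure zero.

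Fix a representative $\theta_0$. Among the points of $\Omega(\theta_0)$ that satisfy $g^2\ge\delta_g$ for all $g\in\mathcal P(\theta_0)$, choose a point $\theta_1$ with the largest number of equalities. Let $\mathcal J$ be the set of $g\in\mathcal P(\theta_0)$ with equality there, so $|\mathcal J|\le W$. Let $Z$ be the component of $\{\theta:g(\theta)^2=\delta_g\text{ for all }g\in\mathcal J\}$ containing $\theta_1$.

Along a path in $Z$ starting at $\theta_1$, no further inequality can become an equality. Indeed, up to the first such time the path stays in $\Omega(\theta_0)$, and the point reached would contradict the choice of $\theta_1$. Hence $Z\subset\Omega(\theta_0)$. By Step 2, $Z$ determines the outcome.

The members of $\mathcal J$ are attached to at most $2W$ patterns, all realized by the single parameter $\theta_0$. So there are at most $T(2W)\,e^{CW\phi(d)}$ possible sets $\mathcal J$. Each gives at most $W^{CW}$ components $Z$, by Lemma 2.1(b). Lemma 2.2 gives $\log T(2W)\le CW\phi(dD)$. The number of generic outcomes is therefore at most $e^{CW\phi(dD)}$. Let $\mathcal L$ consist of their labels on the output units, with $0$ replaced by $-1$.

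*Step 4: all parameters.* Any $\theta$ is a limit of generic parameters. Pass to a subsequence along which the outcome is constant and the $s$ minimizers in the corresponding polyhedra converge. By continuity, the limits are minimizers for $\theta$, and the weak sign inequalities persist. ∎

We can now prove the lower bound.

*Proof of Theorem 2.2.* For $\rho\in(0,1]$ and $\omega\in\{\pm1\}^{n-1}$, let
$$x_\omega=\Big(\sqrt{1-\rho^2},\ \frac{\rho\,\omega}{\sqrt{n-1}}\Big)\in\mathcal S^{n-1}.$$
We use three properties of these points.

First, any set of at most $\rho^{-k}$ of them belongs to $\mathcal K_k$. One point is a $\delta$-net if $\delta\ge2\rho$, and otherwise $\rho^{-k}\le(3/\delta)^k$.

Second, let $\mathbb P_x$ be the law of $(A,y)$ under the signal $x$, and let $e_1=(1,0,\dots,0)$. Then $\|x_\omega-e_1\|^2\le2\rho^2$. Data processing, applied to the unquantized measurements, gives
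$$\mathrm{KL}(\mathbb P_{x_\omega}\|\mathbb P_{e_1})\le\kappa m\rho^2/\sigma^2.\tag{5}$$

Third, suppose $\nu\in\{\pm1\}^n$ satisfies $\nu_j\hat x_j\ge0$ for all $j$. Let $f$ be the fraction of the last $n-1$ coordinates on which $\nu$ differs from $\omega$. Then $\|\hat x-cx_\omega\|\ge c_*\rho\sqrt f$, and hence
$$\min\{1,\|\hat x-cx_\omega\|\}\ge c_*\rho f.\tag{6}$$

Put $b=\min\{1/8,\ \sigma/(16\sqrt\kappa)\}$.

*The statistical term.* This part is the usual Fano argument. Considering $m\le k$ and $m\ge k$ separately, and using $\log t\le\sqrt t$, we get
$$\min\{1,r_m\}\le2(e+m/k)^{-1/4}.\tag{7}$$
Let $h=\min\{n,\,k\log(e+m/k)\}$, $\rho=b\min\{1,\sqrt{h/m}\}$ and $s=\lceil8e^{h/16}\rceil$. By (7), $\rho^{-k}\ge16e^{h/4}\ge s$. Also $s\le e^{(n-1)/8}$. The Varshamov–Gilbert bound thus gives $s$ vectors $\omega$ with pairwise Hamming distances at least $(n-1)/4$, whose signals form a set in $\mathcal K_k$.

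By (6), an error below $c_*\rho/8$ identifies $\omega$. By (5) and Fano's inequality, identification of a uniformly chosen $\omega$ fails with probability at least
$$1-\frac{h/256+\log2}{h/16+\log8}\ge\frac12.$$
Hence
$$\mathcal E\gtrsim\min\{1,\ \sqrt{n/m},\ r_m\}.\tag{8}$$

*The size term.* Put $Q=W\phi(dD)$ in case (a) and $Q=WD\log W$ in case (b). In both cases $n\le Q\le W^2$. Let $s=\lceil C_1Q/n\rceil$ and $N=s(n-1)$, where $C_1$ is a large absolute constant and $C_0\ge C_1$. Then $s\le W^2$, and the list in the corresponding part of Lemma 2.4 satisfies
$$\log|\mathcal L|\le N/16.$$
In case (b) this uses $sdD\log W\le sn/C_0$. Take
$$\rho=\min\{s^{-1/k},\ b\sqrt{n/m}\}\ \text{ in case (a)},\qquad\rho=s^{-1/k}\ \text{ in case (b)}.$$

Suppose that $\mathcal E<c_*\rho/8$. For each $\boldsymbol\omega=(\omega_1,\dots,\omega_s)\in\{\pm1\}^N$, choose a generator $G_{\boldsymbol\omega}$ with expected error below $c_*\rho/8$ at every $x_{\omega_i}$. Under a law $\mathbb P$, draw $\boldsymbol\omega$ uniformly, and then draw independent data sets from $\mathbb P_{x_{\omega_1}},\dots,\mathbb P_{x_{\omega_s}}$. Let $\mathcal A$ be the event
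$$\frac1s\sum_{i=1}^s\mathrm{err}(G_{\boldsymbol\omega},x_{\omega_i})\le\frac{c_*\rho}4,$$
where the $i$th term is computed from the $i$th data set. Markov's inequality gives $\mathbb P(\mathcal A)\ge1/2$.

Now fix the data and a list that serves them. By (6), on $\mathcal A$ the vector $\boldsymbol\omega$ is within Hamming distance $N/4$ of a member of the list, with first column deleted. By Hoeffding's inequality, the fraction of $\{\pm1\}^N$ with this property is at most
$$|\mathcal L|\,e^{-N/8}\le e^{-N/16}.\tag{9}$$

In case (b) the list does not depend on the data. Then $\mathbb P(\mathcal A)\le e^{-N/16}<1/2$, a contradiction.

In case (a), let $\mathbb P_0$ be the law under which $\boldsymbol\omega$ is uniform and the data sets are drawn independently from $\mathbb P_{e_1}$. By (9), $\mathbb P_0(\mathcal A)\le e^{-N/16}$. Data processing yields
$$\mathrm{KL}(\mathbb P\|\mathbb P_0)\ge\mathbb P(\mathcal A)\log\frac1{\mathbb P_0(\mathcal A)}-\log2\ge\frac N{64}.$$
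But (5) bounds the left side by $sn/256\le N/128$, again a contradiction.

Thus $\mathcal E\ge c_*\rho/8$ in both cases, and $s^{-1/k}\asymp(n/Q)^{1/k}$. Together with (8), this proves (a). It also proves (b) when $r_m\le\sqrt{n/m}$. In the remaining case of (b), we have $k\log(e+m/k)>n\ge8\log W$. Then (7) gives $\min\{1,r_m\}\le2W^{-2/k}\le2(n/Q)^{1/k}$, so the size term alone suffices. ∎

We turn to the construction. The range of our generator is a union of segments that start at the origin. Such a set has small statistical complexity, and it approximates $cx^*$ whatever the unknown value of $c$.

**Theorem 2.3.** *Put $Q=W\psi(dD)$ if $dD\ge C_0n$, and $Q=W\psi(D)$ otherwise.*

(a) *Let $K\in\mathcal K_k$, and let $S$ be an integer with $1\le S\le Q/(Cn)$. There is $G\in\mathcal G(W,D,d)$ whose range is a union of at most $S$ segments $[0,x_i]$ and passes within $CS^{-1/k}$ of $tx$, for all $x\in K$ and $t\in[0,1]$.*

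(b) *If $dD\ge C_0n$, some $G\in\mathcal G(W,D,d)$ has a range that passes within $C\sqrt n/W$ of every point of $\mathcal B^n$.*

Three lemmas are needed. The first describes $K$ with $\mathcal O(n)$ bits per point. Rounding each point separately would cost an additional logarithm.

**Lemma 2.5.** *For $K\in\mathcal K_k$ and $S\ge1$, there are $M\in\mathbb R^{n\times2n}$ and a walk $u_0=0,u_1,\dots,u_{S-1}\in\mathbb Z^{2n}$, with steps in $\{-1,0,1\}^{2n}$, such that every point of $K$ is within $CS^{-1/k}$ of some $Mu_i$.*

*Proof.* If $S<9\cdot3^k$, the constant walk suffices. Otherwise let $J$ be the largest integer with $9(3\cdot2^J)^k\le S$, and put $\tau=2^{-J}\le18S^{-1/k}$.

For $0\le j\le J$, take a $2^{-j}$-net of $K$ with at most $(3\cdot2^j)^k$ points. Form a tree by joining each point of the $j$th net to a nearest point of the preceding net, or to the origin if $j=0$. Such an edge has length at most $2^{1-j}$. Walk around the tree from the origin, dividing each such edge into $2^{J+1-j}$ steps. Since $k\ge2$, the number of steps is at most
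$$2\sum_{j=0}^J(3\cdot2^j)^k\,2^{J+1-j}\le8(3\cdot2^J)^k\le S-1.$$
Repeating the last point, we obtain $x_0=0,\dots,x_{S-1}$ with steps of length at most $\tau$, passing within $\tau$ of every point of $K$.

Kashin's theorem [12, 15] provides an orthogonal matrix $O$ and an absolute constant $C_K$ such that every $x\in\mathbb R^n$ can be written as $[I\ \ O]\,w$ with $\|w\|_\infty\le C_K\|x\|/\sqrt n$. Put $M=C_K\tau n^{-1/2}[I\ \ O]$ and write $x_i-x_{i-1}=Mw_i$ with $\|w_i\|_\infty\le1$. Let $u_i=\lfloor w_1+\dots+w_i\rfloor$, rounded coordinatewise. The steps of this walk lie in $\{-1,0,1\}^{2n}$, and $\|x_i-Mu_i\|\le\|M\|\sqrt{2n}=2C_K\tau$. ∎

Below we allow intermediate affine units. The identity $t=t_+-(-t)_+$ removes them at the cost of a constant factor in size. The next lemma is the standard table lookup and bit extraction of [2].

**Lemma 2.6.** (a) *Any map $\{0,\dots,H-1\}\to\mathbb R^g$ is computed by a network of size $\mathcal O(gH)$ and constant depth.*

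(b) *For integers $p,L\ge1$, some network $E$ of size $\mathcal O(L4^p)$ and depth $\mathcal O(L)$ maps each integer in $[0,2^{pL})$ to its $pL$ binary digits.*

*Proof.* Part (a) is piecewise linear interpolation. For integers $t$ and $j$,
$$\mathbf 1\{t\ge j\}=(t-j+1)_+-(t-j)_+.\tag{10}$$
The leading $p$ digits of an integer $t\in[0,2^{pL})$ are linear combinations of the indicators $\mathbf 1\{t\ge i2^{p(L-1)}\}$, $1\le i<2^p$. Compute them with $\mathcal O(p2^p)$ weights, subtract their contribution from $t$, and repeat. ∎

The third lemma uses the latent code as a certificate, as in nondeterministic computation. The code proposes a string of bits, and the network outputs zero unless the string passes a test.

**Lemma 2.7.** *Let $1\le b\le dpL$. Let $F:\mathbb R^b\to\mathbb R^n$ and $V:\mathbb R^b\to\mathbb R$ be networks of size at most $W'$ and depth at most $D'$, with $V$ integer valued on $\{0,1\}^b$. There is a generator with $d$ inputs, size $\mathcal O(W'+dL4^p)$ and depth $\mathcal O(D'+L)$ whose range is exactly*
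$$\{0\}\cup\bigcup_{\beta\in\{0,1\}^b,\ V(\beta)=0}[0,F(\beta)].$$

*Proof.* Apply $E$ to each number $\sqrt d\,2^{pL}z_i$, and keep $b$ of the outputs. This gives a continuous map $\tilde\beta:\mathcal B^d\to\mathbb R^b$ whose image contains $\{0,1\}^b$. Then compute
$$\beta_j=(3\tilde\beta_j-1)_+-(3\tilde\beta_j-2)_+,\qquad \gamma=\Big(1-3\sum_j\min\{|\tilde\beta_j|,|\tilde\beta_j-1|\}\Big)_+,$$
$$\lambda=(\gamma-|V(\beta)|)_+,\qquad\mu_j=(\lambda+\beta_j-1)_+.$$
We always have $\beta\in[0,1]^b$, and $\gamma>0$ forces $\beta\in\{0,1\}^b$. If $\lambda>0$, it follows that $V(\beta)=0$. In all cases $\mu=\lambda\beta$.

Replace each bias of $F$ by an edge from $\lambda$ with that weight, and feed $\mu$ to the resulting network. By positive homogeneity, the output is $\lambda F(\beta)$. So the range lies in the stated set.

Conversely, let $\beta^0\in\{0,1\}^b$. Move along a segment in $\mathcal B^d$ from a point where $\tilde\beta=\beta^0$ to a point where $\tilde\beta$ is another Boolean vector. By continuity, $\beta$ stays equal to $\beta^0$ until $\gamma$ first vanishes. Hence $\gamma$ does vanish, and it takes every value in $(0,1]$ before then. If $V(\beta^0)=0$, then $\lambda=\gamma$ on this part of the segment, which gives all of $[0,F(\beta^0)]$. ∎

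*Proof of Theorem 2.3.* We construct networks of size $\mathcal O(w)$ and depth $\mathcal O(L)$ with at most $d'$ inputs. Let $C_2$ bound the absolute constants in these estimates, and take $C_0\ge2C_2$. Let $w=2^\ell$ be the largest power of two not exceeding $W/C_2$, and put
$$L=\min\{w,\lfloor D/C_2\rfloor\},\qquad d'=\min\{d,\lfloor w/L\rfloor\}.$$
The networks will then belong to $\mathcal G(W,D,d)$. We have $w\ge n^2$, $d'L\le w$ and $d'L\asymp\min\{dD,W\}$. Moreover, $dD\ge C_0n$ implies $d'L\ge n$.

*Records.* In each of two cases we choose powers of two $H\le w$ and $B\ge4\ell$ with $nHB\gtrsim Q$ and $nB=\mathcal O(w)$. For a suitable $C$ in the statement, $S\le HB$. Extend the walk of Lemma 2.5 to $HB$ points by repeating its last point, and divide it into $H$ blocks of length $B$.

The *record* of block $h$ lists the coordinates of $u_{hB}$, each shifted by $HB$ and written with $B$ binary digits. This is possible because $2HB\le2^B$. The record also lists vectors $e_j^\pm\in\{0,1\}^{2n}$, $1\le j<B$, such that $u_{hB+j}-u_{hB+j-1}=e_j^+-e_j^-$. We pad it to $6nB$ bits.

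For $0\le t<B$ and $\chi_j=\mathbf 1\{t\ge j\}$, we have, coordinatewise,
$$u_{hB+t}=u_{hB}+\sum_{j=1}^{B-1}\big[(e_j^++\chi_j-1)_+-(e_j^-+\chi_j-1)_+\big].\tag{11}$$
By (10) and (11), a network of constant depth and size $\mathcal O(nB+n^2)=\mathcal O(w)$ computes $Mu_{hB+t}$ from the record and the digits of $t$. It remains to supply the record.

*Case 1: $d'L<n$. The network extracts the record.* Here $L<n$, $L\asymp D$ and $Q=W\psi(D)$. Let $p=\lceil\ell/4\rceil$. Let $B$ be the least power of two that is at least $4\ell$, and $H$ the largest power of two that is at most $wL/n$. Then $nHB\asymp wL\ell\gtrsim Q$.

Split each record into $g=\lceil6nB/(pL)\rceil=\mathcal O(n/L)$ integers of $pL$ bits. Given the digits of $(h,t)$, the network $F$ looks up these integers, extracts their digits in parallel, and applies (11). By Lemma 2.6, it has depth $\mathcal O(L)$ and size
$$\mathcal O(gH+gL4^p+w)=\mathcal O(w+n\sqrt w)=\mathcal O(w).$$
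Its input has $\log_2(HB)\le B\le32p$ bits. Apply Lemma 2.7 with $V=0$, one latent variable and $32$ extraction stages.

*Case 2: $d'L\ge n$. The latent code supplies the record.* Let $p=\max\{1,\lfloor\frac12\log_2(w/(d'L))\rfloor\}$. Then $d'L4^p\le4w$ and
$$d'Lp\asymp d'L\log\Big(1+\frac w{d'L}\Big)\ge n\log\Big(1+\frac wn\Big)\gtrsim n\ell .$$
Let $H=w$, and let $B$ be the least power of two that is at least $4\ell+d'Lp/n$. Then $nB\asymp d'Lp\asymp\psi(dD)$. Hence $nB=\mathcal O(w)$ and $nHB\gtrsim Q$.

The string $\beta$ now consists of the digits of $h$ and $t$ and a proposed record $(\xi_0,\dots,\xi_{6nB-1})$. It has $\mathcal O(d'Lp)$ bits. Let $\mathrm{rec}(h)$ be the integer whose digits are the true record of block $h$, and put
$$V(\beta)=\sum_j2^j\xi_j-\mathrm{rec}(h).$$
By Lemma 2.6(a), this network has size $\mathcal O(w)$ and constant depth. On Boolean strings it vanishes exactly when the proposed record is correct. Let $F$ apply (11) to the proposed record. Apply Lemma 2.7 with $d'$ latent variables and $\mathcal O(L)$ extraction stages.

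In both cases the range is $\bigcup_{i<S}[0,Mu_i]$, and (a) follows from Lemma 2.5.

For (b) we are in Case 2, so Lemma 2.7 can supply $n(2\ell+1)=\mathcal O(d'Lp)$ bits. Take $V=0$, and let $F$ be the affine map that reads these bits as a point of the grid $w^{-2}\mathbb Z^n\cap[-1,1)^n$. ∎

To pass from Theorem 2.3 to an error bound, we use the standard analysis of least squares [17, 14]. We include the short proof for unions of subspaces.

**Lemma 2.8.** *Suppose the range of $G$ lies in a union of $S$ subspaces of dimension $j\ge1$ and contains a point $\bar x$ with $\|\bar x-cx^*\|\le\tau$. Then*
$$\mathbb E\,\mathrm{err}(G,x^*)\lesssim\tau+\sqrt{(j+\log S)/m}.$$

*Proof.* We may assume $\tau\le1$ and $m\ge C(j+\log S)$. The vector $h=\hat x-\bar x$ lies in one of $S$ fixed subspaces of dimension at most $j+1$. Let $\xi$ be the supremum of $\frac1m\langle Av,y-A\bar x\rangle$ over unit vectors $v$ in these subspaces. Optimality of $\hat x$ gives $\|Ah\|^2/m\le2\xi\|h\|$.

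For fixed $v$, the quantity in the supremum is an average of i.i.d. variables with bounded subexponential norm and mean $v^T\Sigma(cx^*-\bar x)\le\kappa\tau$. Moreover, $\xi$ is at most twice the maximum over $1/2$-nets with $5^{j+1}S$ points in total. Bernstein's inequality [20] therefore gives $\mathbb E\xi\lesssim\tau+\sqrt{(j+\log S)/m}$.

By the singular value bound for Gaussian matrices [20] and a union bound, $\|Av\|\ge\sqrt m/2$ for all these $v$, except with probability $2e^{-m/C}$. Outside that event $\|h\|\le8\xi$. On it, the error is at most one. ∎

*Proof of Theorem 2.1.* Let $Q$ be as in Theorem 2.3. We first show that, for all $m$, $d$ and $D$,
$$\mathcal E\lesssim\min\{1,\ r_m+(n/Q)^{1/k}\}.\tag{12}$$
This is trivial unless $r_m\le1$ and $Q\ge Cn$. In that case take $S=\min\{\lfloor Q/(Cn)\rfloor,\lceil r_m^{-k}\rceil\}$. Then $S^{-1/k}\lesssim r_m+(n/Q)^{1/k}$ and $1+\log S\lesssim k\log(e+m/k)$. Theorem 2.3(a) and Lemma 2.8 with $j=1$ give (12).

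If $dD\ge C_0n$ and $m\le W^2$, then Theorem 2.3(b) and Lemma 2.8 with $j=n$, $S=1$ also give $\mathcal E\lesssim\sqrt{n/m}$.

In (i) we have $D\le W^{0.9}$, so $\psi(D)\asymp D\log W$, and (12) matches Theorem 2.2(b). In (ii) we have $\psi(dD)\asymp\phi(dD)$, so the two upper bounds match Theorem 2.2(a). In (iii) we have $Q\ge W\psi(D)\asymp W\phi(D)$. The lower bound follows from Theorem 2.2(a), since $\sqrt{n/m}\ge1$ and $\phi(dD)^{1/k}\le2\phi(D)^{1/k}$. ∎

Theorem 2.2 and (12) can also be read as bounds on the size. Fix $k$ and a small target error $\tau$, and suppose
$$\frac{Ck\log(1/\tau)}{\tau^2}\le m\le\frac n{C\tau^2}.$$
The table compares the resulting sizes with the earlier constructions. Its last three rows apply when the stated size exceeds a constant multiple of $n^2$.

| Generator | Order of the size $W$ | Status |
|---|---|---|
| Construction of [9] | $n^2\tau^{-k}$ | upper bound |
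| Interpolation of a net [23] | $n\tau^{-k}$ | upper bound |
| $dD\log W\le n/C_0$ | $n\tau^{-k}/(D\log W)$ | necessary and sufficient |
| $C_0n\le dD\le W^{0.9}$ | $n\tau^{-k}/(dD\log W)$ | necessary and sufficient |
| $dD\ge W$ | $\sqrt{n\tau^{-k}}$ | necessary and sufficient |

The required size does not depend on $m$ in this range. Extra measurements therefore do not compensate for a smaller generator until their number is of the order that makes the prior unnecessary. The last row is attained both by deep networks with one latent variable and by networks of constant depth with many.

For an example of the threshold, fix $k\ge5$ and take $m=n$, $W=C_0n^2$ and $D=C_0$. The optimal error is of order $(n\log n)^{-1/k}$ for every $d$ between $1$ and $n/(C\log n)$. At $d=n$ it is of order $(n^2\log n)^{-1/k}$.

## 3 Conclusion

We have determined how the error of the least square decoder depends on the size, depth and latent dimension of the best ReLU generator for a set of Minkowski dimension $k$. The size $n^2\tau^{-k}$ in [9] can be reduced to $\sqrt{n\tau^{-k}}$, once this exceeds a constant multiple of $n^2$. No smaller order is possible if the prior is to save more than a constant factor in measurements.

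Our bounds do not match in two intermediate ranges. For $m\le n$, they differ by a factor $\mathcal O(d^{1/k})$ when $n/\log W\lesssim dD\lesssim n$. They differ by a factor $\mathcal O((\log W)^{1/k})$ when $W^{0.9}<dD<W$, which parallels the gap for very deep networks in [2]. We have not treated $W\ll n^2$, or lower bounds for $\sigma=0$. Finally, the constructions use high-precision weights and, like the analysis in [9], assume that (2) is solved exactly.
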